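\documentclass[final,1p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{prop}[Theorem]{Proposition}
\newtheorem{cor}[Theorem]{Corollary}
\newtheorem{que}{Question}
\theoremstyle{definition}
\newtheorem{rem}[Theorem]{Remark}
\newtheorem{defns}[Theorem]{Definitions}
\newtheorem{example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Word lengths in the Gel'fand-type formula for constrained switching
systems, and sets of recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
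For a linear switching system constrained to a compact shift-invariant set of
signals, the joint spectral radius is the upper limit of the normalized spectral
radii of admissible products. We determine the sets of word lengths along which
this upper limit may be taken for all systems of a given class, in all finite
dimensions at once. For relatively product bounded systems they are the sets of
topological recurrence. For nonnegative systems and for arbitrary systems they
are described by two further recurrence properties. We prove that the three
families are distinct and that each strictly contains the family of sets of
measurable recurrence. In particular, stability can always be tested on words
of square length, whereas there is a set of topological recurrence along which
the test fails for finitely many nonnegative $3\times3$ matrices.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

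In this paper we ask which word lengths have to be inspected in order to recover
the joint spectral radius of a constrained switching system from eigenvalues. We
answer the question in terms of recurrence.

\subsection{The formula along a set of lengths}

Let $\mathcal I$ be a metric space, $S\colon\mathcal I\to\C^{d\times d}$ a
continuous map, and $\varLambda\subset\mathcal I^{\N}$ a nonempty compact set of
switching signals which the shift maps into itself. We call $(S,\varLambda)$ a
\emph{system}; the dimension $d$ is arbitrary throughout. Writing $\rho(A)$ for
the spectral radius of a matrix $A$, put
\[
\hat\rho_n=\max_{\omega\in\varLambda}\|S_{\omega_n}\cdots S_{\omega_1}\|,
\qquad
\rho_n=\max_{\omega\in\varLambda}\rho(S_{\omega_n}\cdots S_{\omega_1}).
\]
The \emph{joint spectral radius} of the system is
$\hat\rho=\lim_n\hat\rho_n^{1/n}=\inf_n\hat\rho_n^{1/n}$. It does not depend on
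the submultiplicative norm used. X.~Dai extended the Berger--Wang
formula~\cite{BW} to this setting.

\begin{Theorem}[See {\cite[Theorem~A]{Dai}}]\label{thm:dai}
Every system satisfies $\limsup_{n\to\infty}\rho_n^{1/n}=\hat\rho$.
\end{Theorem}

The proof rests on an almost-everywhere formula for linear cocycles due to
I.D.~Morris~\cite{Mor}. That formula was found for $\mathrm{SL}(2,\R)$ by
A.~Avila and J.~Bochi~\cite{AB}, and E.~Oreg\'on-Reyes~\cite{OR} later derived it
from a matrix inequality. For constraints given by finite graphs there are also
algebraic proofs~\cite{Koz,XA}. In all these formulae the upper limit is taken
over all lengths.

Let $R\subset\N=\{1,2,\ldots\}$ be infinite. We say that \emph{the formula holds
along $R$} for a system if
\begin{equation}\label{eq:G}
\limsup_{r\in R,\ r\to\infty}\rho_r^{1/r}=\hat\rho .
\end{equation}
For which $R$ is this always true? To our knowledge the question has not been
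studied. It is of interest only in the presence of constraints.

\begin{example}\label{ex:free}
Without constraints a word can be repeated, so $\rho_{kn}\ge\rho_n^k$. Hence
\eqref{eq:G} holds for all unconstrained systems as soon as $R$ contains a
multiple of every positive integer. This condition is also necessary: for the
matrix units $e_{a+1}e_a^{\top}$, $a\in\Z/q\Z$, we have $\hat\rho=1$, while
$\rho_n=0$ unless $q$ divides $n$.

The set $R=\{n:\operatorname{dist}(n\sqrt2,\Z)>1/4\}$ satisfies the condition.
But let $c_t=\lfloor4t\sqrt2\rfloor \bmod 4$, and constrain the switching to the
orbit closure of the sequence $(e_{c_{t+1}}e_{c_t}^{\top})_t$. Then $\hat\rho=1$
and $\rho_r=0$ for all $r\in R$.
\end{example}

An \emph{$R$-pair} is a pair of integers $(i,j)$ whose \emph{length} $j-i$ lies
in $R$. It \emph{covers} the integer $t$ if $i\le t<j$. Given a colouring $(c_i)$
of $\Z$, a \emph{match} is an $R$-pair with $c_i=c_j$. Densities and means are
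taken along the intervals $[0,n)$.

A \emph{dual process} is a stationary random sequence $(v_i,\xi_i)_{i\in\Z}$ of
column vectors $v_i\in\R^D$ and row vectors $\xi_i\in(\R^D)^*$, for some $D\ge1$,
such that almost surely
\[
\xi_iv_i=1\quad\text{for all }i,\qquad
\log(\|v_i\|+\|\xi_i\|)=o(|i|)\quad\text{as }|i|\to\infty.
\]

\begin{defns}\label{def:rec}
An infinite set $R\subset\N$ is a set of
\begin{description}
\item[(M)] \emph{measurable recurrence} if, for every probability-preserving
transformation $(X,\mu,T)$ and every $B$ with $\mu(B)>0$, there is $r\in R$ with
$\mu(B\cap T^{-r}B)>0$;
\item[(B)] \emph{bilinear recurrence} if every dual process almost surely
satisfies
\begin{equation}\label{eq:B}
\limsup_{\substack{i\le0<j,\ j-i\in R\\ j-i\to\infty}}|\xi_iv_j|^{1/(j-i)}=1;
\end{equation}
\item[(C)] \emph{covering recurrence} if, for every finite colouring of $\Z$, the
set of integers covered by matches has density $1$;
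\item[(T)] \emph{topological recurrence} if every finite colouring of $\Z$
(equivalently, of $\N$) has a match.
\end{description}
\end{defns}

Conditions (M) and (T) are classical; see \cite{Fur,Gri}. We have not met (B) or
(C) elsewhere. The left side of \eqref{eq:B} is always at most $1$. One may view
(B) as a linear version of (C): when $v_i=e_{c_i}$ and $\xi_i=e_{c_i}^\top$,
\eqref{eq:B} says that infinitely many matches cover $0$.

A system is \emph{nonnegative} if all its matrices have nonnegative entries. It
is \emph{relatively product bounded} if $\hat\rho>0$ and
$\sup_n\hat\rho_n/\hat\rho^{\,n}<\infty$. Our first result is proved in
Section~\ref{sec2}.

\begin{thmA}[Spectral-radius formula along a set of lengths]
Let $R\subset\N$ be infinite. The formula holds along $R$
\begin{description}
\item[(a)] for all systems if and only if $R$ is a set of bilinear recurrence;
\item[(b)] for all nonnegative systems if and only if $R$ is a set of covering
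recurrence;
\item[(c)] for all relatively product bounded systems if and only if $R$ is a set
of topological recurrence.
\end{description}
\end{thmA}

\subsection{Comparison of the conditions and a stability criterion}

A theorem of I.~K\v r\'\i\v z~\cite{Kriz} says that (T) does not imply (M).
Theorem~\ref{thm:dai} is a topological statement with an ergodic proof, so one
might expect either (T) or (M) to be the answer to our question. The main result
of the paper, proved in Section~\ref{sec3}, shows that neither is. It also shows
that the signs of the matrix entries matter.

\begin{thmB}
We have
$\mathrm{(M)}\Rightarrow\mathrm{(B)}\Rightarrow\mathrm{(C)}\Rightarrow\mathrm{(T)}$,
and none of these implications can be reversed. Moreover, there are a set $R$ of
topological recurrence and a system of finitely many $3\times3$ matrices with
entries in $\{0,1,2\}$ such that $\hat\rho\ge\sqrt2$ and $\rho_r\le1$ for all
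$r\in R$.
\end{thmB}

A system is \emph{absolutely asymptotically stable} if
$S_{\omega_n}\cdots S_{\omega_1}\to0$ for every $\omega\in\varLambda$. By
\cite[Lemmas~3.2 and 3.3]{Dai} this is equivalent to $\hat\rho<1$. Since a system
can be multiplied by a scalar, Theorem~A(a) gives the following criterion.

\begin{cor}\label{cor:stab}
Let $R$ be a set of bilinear recurrence. A system is absolutely asymptotically
stable if and only if there is $0<\gamma<1$ such that
\[
\rho(S_{\omega_r}\cdots S_{\omega_1})\le\gamma^r
\quad\text{for all large }r\in R\text{ and all }\omega\in\varLambda .
\]
For every other infinite set $R$, some system with $\hat\rho>1$ passes this test.
\end{cor}

The squares and the numbers $p-1$ with $p$ prime both satisfy (M), by theorems of
H.~Furstenberg and A.~S\'ark\"ozy \cite{Fur,Sar}. So the test is valid along
either set.

\begin{rem}
Combining an Oseledets splitting with recurrence is the idea behind
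\cite{AB,Mor}, and the sufficiency of (M) is a short extension of it.
Theorem~A(c) adapts the compactness argument of \cite[Lemma~3.1]{Dai}. Most of
the work here goes into parts (a) and (b) of Theorem~A and the three separations
in Theorem~B. Each separation implies K\v r\'\i\v z's theorem. All three build on
his method, for which we follow J.T.~Griesmer's exposition~\cite{Gri}.
\end{rem}

We close in Section~\ref{sec4} with two questions.

\section{The spectral-radius formula along a set of lengths}\label{sec2}

This section proves Theorem~A. Replacing each signal by its sequence of matrices,
we regard $\varLambda$ as a compact shift-invariant set of sequences
$A=(A_t)_{t\ge0}$, and we write
\[
A(i,j)=A_{j-1}\cdots A_i,\qquad A(i,i)=\mathrm{Id}.
\]
Every bounded sequence of matrices \emph{generates} a system, namely its orbit
closure. By continuity, this system has $\rho_n=\sup_i\rho(A(i,i+n))$.

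We always have $\rho_n\le\hat\rho_n$. So if the formula fails along $R$, then
after multiplying the system by a positive scalar we have
\begin{equation}\label{eq:fail}
\hat\rho=1\qquad\text{and}\qquad \rho_r\le K_0e^{-\varepsilon r}\quad(r\in R)
\end{equation}
for some $K_0,\varepsilon>0$.

\subsection{Ergodic-theoretic preliminaries}

Besides the theorems of Birkhoff and Kingman, we need three facts.

\begin{description}
\item[(E1)] Every system carries an ergodic invariant measure whose top Lyapunov
exponent is $\log\hat\rho$ \cite[Lemma~2.5]{Dai}.

\item[(E2)] Let $(X,\mu,T)$ be invertible and ergodic, let
$B\colon X\to\R^{D\times D}$ be bounded and measurable, and put
$B^n(x)=B(T^{n-1}x)\cdots B(x)$. Then there are
$\lambda_1>\lambda_2>\cdots\ge-\infty$ and a measurable splitting
$\R^D=\bigoplus_sW_s(x)$ such that, almost everywhere,
$B(x)W_s(x)\subset W_s(Tx)$ and $\frac1n\log\|B^n(x)w\|\to\lambda_s$ for
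$0\ne w\in W_s(x)$ \cite[Theorem~4.1]{FLQ}.

\item[(E3)] For $T$ as in (E2), if $g$ is finite and measurable and
$(g-g\circ T)^+$ is integrable, then $g(T^ix)=o(|i|)$ almost everywhere.
\end{description}

To see (E3), note that $(g-g\circ T^n)/n$ and $(g\circ T^{-n}-g)/n$ converge
almost everywhere in $[-\infty,\infty)$ by Birkhoff's theorem, and tend to $0$ in
measure.

\begin{Lemma}\label{lem:extract}
If the formula fails along $R$ for some system, then there are a dual process and
a number $\eta>0$ with the following property. Almost surely, for every
$\delta>0$ there is $K<\infty$ such that
\begin{equation}\label{eq:decay}
|\xi_iv_j|\le K\exp\bigl(-\eta(j-i)+\delta(|i|+|j|)\bigr)
\quad\text{for all $R$-pairs }(i,j).
\end{equation}
\end{Lemma}

\begin{proof}
Assume \eqref{eq:fail}. Identifying $\C^d$ with $\R^{2d}$ changes neither
Euclidean operator norms nor spectral radii, so we may take the matrices to be
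real. Let $(X,\mu,T)$ be the natural extension of the measure in (E1). Its points
are two-sided sequences $x=(A_t)_{t\in\Z}$ all of whose tails lie in
$\varLambda$. Let $k$ be the multiplicity of the top exponent $0$, and put
$B(x)=\bigwedge^kA_0$, acting on $\R^D$. The top exponent of $B$ is $0$, and it
is simple.

Apply (E2). Let $v(x)$ be a measurable unit vector spanning $W_1(x)$. Let $F(x)$
be the sum of the other subspaces, and let $\xi(x)$ be the row vector with kernel
$F(x)$ and $\xi(x)v(x)=1$. There is a scalar function $b$ with
\[
B(x)v(x)=b(x)v(Tx),\qquad \xi(Tx)B(x)=b(x)\xi(x).
\]
The function $\log|b|$ is bounded above and its Birkhoff averages tend to $0$.
Hence it is integrable with mean zero.

Choose $0<\eta<\varepsilon$, with $\eta<-\lambda_2$ if $D>1$. The function
\[
C(x)=1+\sup_{n\ge0}e^{\eta n}\bigl\|B^n(x)|_{F(x)}\bigr\|
\]
is finite almost everywhere, and
\[
C(x)\le(2+e^\eta\|B\|_\infty)\,C(Tx),\qquad
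|b(x)|\,\|\xi(x)\|\le\|B\|_\infty\|\xi(Tx)\|.
\]
So (E3) applies to $\log C$ and to $\log\|\xi\|$. In particular,
$(v_i,\xi_i)=(v(T^ix),\xi(T^ix))$ is a dual process.

Put $\beta(i,j)=\prod_{i\le t<j}b(T^tx)$ and $B(i,j)=\bigwedge^kA(i,j)$. Then
\[
B(i,j)=\beta(i,j)\,v_j\xi_i+B(i,j)(\mathrm{Id}-v_i\xi_i),
\]
and $\mathrm{Id}-v_i\xi_i$ has range $F(T^ix)$. Take traces and use
$\rho(B(i,j))\le\rho(A(i,j))^k$. For every $R$-pair this gives
\[
|\beta(i,j)|\,|\xi_iv_j|
\le DK_0^ke^{-k\varepsilon(j-i)}+D\,C(T^ix)(1+\|\xi_i\|)e^{-\eta(j-i)} .
\]
Finally, $\log|\beta(i,j)|=o(|i|+|j|)$ by Birkhoff's theorem for $T$ and
$T^{-1}$. This proves \eqref{eq:decay}.
\end{proof}

For nonnegative matrices, a random path through the coordinates takes the place
of the Oseledets direction.

\begin{Lemma}\label{lem:path}
For a nonnegative system with $\hat\rho=1$ there is a stationary process
$(A_t,c_t)_{t\in\Z}$, with $c_t\in\{1,\ldots,d\}$ and all tails of $(A_t)$ in
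$\varLambda$, such that the quantities
\[
a(i,j)=\log A(i,j)_{c_jc_i}\qquad(i\le j)
\]
are almost surely finite and satisfy $a(0,n)=o(n)$ and $a(-n,0)=o(n)$.
\end{Lemma}

\begin{proof}
As matrix norm we use the sum of the absolute values of the entries. For each $n$
choose $A\in\varLambda$ with $\|A(0,n)\|\ge1$. Give the path $(c_0,\ldots,c_n)$
the probability
\[
\|A(0,n)\|^{-1}\prod_{0\le t<n}(A_t)_{c_{t+1}c_t},
\]
and put $c_t=1$ for $t>n$.

Fix $L\le n$, and let $t_0<\cdots<t_k$ be the elements of $[0,n]$ in one residue
class modulo $L$. Summing over the remaining coordinates shows that each value of
$(c_{t_0},\ldots,c_{t_k})$ has probability at most
$K_L\exp\sum_{s<k}a(t_s,t_{s+1})$. Here $K_L$ bounds the contribution of the two
end pieces, each shorter than $L$, and does not depend on $n$. The entropy of
this random vector is at most $(k+1)\log d$. Therefore
\[
\sum_{s<k}\E\,a(t_s,t_{s+1})\ge-(k+1)\log d-\log K_L .
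\]
Adding over the $L$ residue classes, we obtain
\begin{equation}\label{eq:entropy}
\sum_{t=0}^{n-L}\E\,a(t,t+L)\ge-(n+1)\log d-L\log K_L .
\end{equation}

Average the law of $(A_t,c_t)_{t\ge0}$ over its first $n$ shifts, take a weak
limit point as $n\to\infty$, and extend the resulting stationary process to $\Z$.
For each $M$, the function $\max\{a(0,L),-M\}$ is bounded and continuous. By
\eqref{eq:entropy}, its expectation for the limit process is at least $-\log d$.
Letting $M\to\infty$ gives $\E\,a(0,L)\ge-\log d$ for all $L$.

Nonnegativity gives $a(i,l)\ge a(i,j)+a(j,l)$ for $i\le j\le l$. By Kingman's
theorem, $a(0,n)/n$ and $a(-n,0)/n$ converge almost surely to limits of
nonnegative expectation. Both limits are at most $\log\hat\rho=0$, so both
vanish.
\end{proof}

\begin{Lemma}\label{lem:process}
Suppose that, for some stationary finite colouring of $\Z$, with positive
probability only finitely many matches cover $0$. Then $R$ is not a set of
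covering recurrence.
\end{Lemma}

\begin{proof}
For some $N$, with positive probability no match of length at least $N$ covers
$0$. By Birkhoff's theorem there is a realization $(c_i)$ in which the integers
covered by no such match have positive density. Every match of the colouring
$i\mapsto(c_i,\,i\bmod N)$ is a match of $(c_i)$ of length at least $N$. So this
colouring violates (C).
\end{proof}

\subsection{From a dual process to a system}

The vectors of a dual process may be unbounded, and the logarithms of their norms
need not be integrable. So the matrices $v_{t+1}\xi_t$ cannot be used directly.
We overcome this by adding two coordinates.

\begin{Lemma}\label{lem:realize}
If $R$ is not a set of bilinear recurrence, then the formula fails along $R$ for
some system of real matrices.
\end{Lemma}

\begin{proof}
There are a dual process and numbers $\eta,\delta>0$ and $N$ such that the event
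\[
|\xi_iv_j|\le e^{-\eta(j-i)}\quad
\text{for all $R$-pairs of length at least $N$ covering }0
\]
has probability $2\delta$. Put $\varepsilon=\eta\delta/2$ and
\[
C_t=\sup_{s\in\Z}e^{-\varepsilon|s-t|}\,(1+\|v_s\|+\|\xi_s\|).
\]
The process $(C_t)$ is finite and stationary, and
$e^{-\varepsilon}\le C_{t+1}/C_t\le e^\varepsilon$. Choose $C^*$ so large that
the intersection of the above event with $\{C_0\le C^*\}$ has probability at
least $\delta$. Let $Z$ be the set of $t$ for which the process shifted by $t$
lies in this intersection. By Birkhoff's theorem we may fix a realization in
which $Z$ has density at least $\delta$.

On $\R\oplus\R^D\oplus\R$ consider the columns $V_t=(C_t,v_t,0)$ and the rows
$\Xi_t=(0,\xi_t,C_t)$, so that $\Xi_iV_j=\xi_iv_j$. Define
\[
A_t=e^\eta V_{t+1}\Xi_t\quad(t\in Z),\qquad
A_t=\begin{bmatrix}
C_{t+1}/C_t&0&0\\
v_{t+1}/C_t&0&0\\
-1/(C_tC_{t+1})&\xi_t/C_{t+1}&C_t/C_{t+1}
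\end{bmatrix}\quad(t\notin Z).
\]
This sequence is bounded, so it generates a system. For $t\notin Z$, direct
multiplication gives $A_tV_t=V_{t+1}$ and $\Xi_{t+1}A_t=\Xi_t$.

Let $(i,j)$ be an $R$-pair of length at least $N$. If it covers $k\ge1$ points of
$Z$, then $A(i,j)=e^{k\eta}V_j\Xi_i$, and so
$\rho(A(i,j))=e^{k\eta}|\xi_iv_j|\le1$. If it covers none, then $A(i,j)$ is
triangular with nonzero eigenvalues $(C_j/C_i)^{\pm1}$, and so
$\rho(A(i,j))\le e^{\varepsilon(j-i)}$. Thus the left side of \eqref{eq:G} is at
most $e^\varepsilon$.

On the other hand, $A(0,n)V_0=e^{\eta|Z\cap[0,n)|}V_n$ and $\|V_n\|\ge1$. Hence
$\hat\rho\ge e^{\eta\delta}=e^{2\varepsilon}$.
\end{proof}

\subsection{Proof of Theorem A}

\begin{proof}[\textbf{Proof of Theorem A}]
(a) Necessity is Lemma~\ref{lem:realize}. Conversely, suppose that the formula
fails along $R$ for some system. A pair covering $0$ has $|i|+|j|=j-i$. So for
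the process of Lemma~\ref{lem:extract}, the left side of \eqref{eq:B} is at most
$e^{-\eta}$, and (B) fails.

(b) Suppose that, for some finite colouring, the set $Z$ of integers covered by
no match has upper density $\delta>0$. Consider the system generated by
\begin{equation}\label{eq:units}
A_t=w_t\,e_{c_{t+1}}e_{c_t}^\top,\qquad
w_t=2\ \ (t\in Z),\quad w_t=1\ \ (t\notin Z).
\end{equation}
Then $A(i,j)=2^{|Z\cap[i,j)|}e_{c_j}e_{c_i}^\top$, so $\hat\rho\ge2^\delta$. For
an $R$-pair, this product has spectral radius $1$ if the pair is a match, and $0$
otherwise. So $\rho_r\le1$ for all $r\in R$, and the formula fails.

Conversely, let a nonnegative system satisfy \eqref{eq:fail}, and take the
process of Lemma~\ref{lem:path}. The spectral radius of a nonnegative matrix is
at least each of its diagonal entries. So a match $(i,j)$ covering $0$ satisfies
\[
\log K_0-\varepsilon(j-i)\ge\log\rho(A(i,j))\ge a(i,j)\ge a(i,0)+a(0,j).
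\]
The right side is $o(j-i)$. Hence almost surely only finitely many matches cover
$0$, and (C) fails by Lemma~\ref{lem:process}.

(c) If some finite colouring has no match, take \eqref{eq:units} with all $w_t$
replaced by $1$. This system has $\hat\rho_n=1$ for all $n$ and $\rho_r=0$ for
all $r\in R$.

Conversely, assume (T), and let a system have $\hat\rho=1$ and
$\hat\rho_n\le\beta$ for all $n$, in the Euclidean operator norm. For each $n$
there are $A\in\varLambda$ and a unit vector $u$ with $\|A(0,n)u\|\ge1$. Then
$\|A(0,t)u\|\ge1/\beta$ for all $t\le n$. By compactness there are $A$ and $u$
for which the vectors $u_t=A(0,t)u$ satisfy $1/\beta\le\|u_t\|\le\beta$ for all
$t\ge0$.

Partition the ball of radius $\beta$ into finitely many cells of diameter less
than $1/k$. Colour $t$ by the cell of $u_t$ together with $t\bmod k$. There is a
match $(i_k,j_k)$. Its length is at least $k$, and
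$\|A(i_k,j_k)u_{i_k}-u_{i_k}\|<1/k$. Along a subsequence, $A(i_k,j_k)$ therefore
converges to a matrix with a nonzero fixed vector. So
$\limsup_{r\in R}\rho_r\ge1$, which gives \eqref{eq:G}.
\end{proof}

\section{Separating the recurrence conditions}\label{sec3}

This section proves Theorem~B. We write $\Z_p=\Z/p\Z$, $\T=\R/\Z$ and
$\one=(1,\ldots,1)$. The chromatic number of a graph $G$ is denoted by $\chi(G)$.

\subsection{A topological lemma and K\v r\'\i\v z's sets}

A \emph{subcube} of $\Z_p^N$ is a set obtained by fixing some of the coordinates.
Its \emph{dimension} is the number of remaining coordinates.

\begin{Lemma}\label{lem:dold}
Let $p$ be prime, let $N>pm$, and let $u\colon\Z_p^N\to\C^m\setminus\{0\}$ be any
map. There is a subcube $\sigma$ of dimension at most $pm$ such that the span of
$u(\sigma+a\one)$ is the same for all $a\in\Z_p$.
\end{Lemma}

The proof labels subcubes by dimensions of spans, as M.~Alishahi and
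F.~Meunier~\cite{AM} do for $p=2$. For another use of $\Z_p$-equivariant topology
in recurrence, see~\cite{LWYZ}.

\begin{proof}
We use Dold's theorem \cite[Theorem~6.2.6]{Mat}: there is no equivariant map from
an $n$-connected $\Z_p$-space to a finite free $\Z_p$-complex of dimension at
most $n$. The subcubes of dimension less than $N$ correspond to the nonempty
faces of the $N$-fold join $\Z_p^{*N}$, which is $(N-2)$-connected. The group
$\Z_p$ acts by adding multiples of $\one$.

Suppose that the lemma is false. To each such subcube $\sigma$ we assign an
invariant level $\ell(\sigma)\in\{1,\ldots,N-1\}$ and an equivariant sign
$s(\sigma)\in\Z_p$.

If $\dim\sigma>pm$, let $\ell(\sigma)=\dim\sigma$, and let $s(\sigma)$ be the
value of the first fixed coordinate.

If $\dim\sigma\le pm$, the tuple
$W(\sigma)=(\operatorname{span}u(\sigma+a\one))_{a\in\Z_p}$ is not constant.
Since $p$ is prime, cyclic shifts act freely on nonconstant tuples. So we may fix
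an equivariant map from these tuples to $\Z_p$, and we let $s(\sigma)$ be the
image of $W(\sigma)$. Let $\ell(\sigma)\in\{1,\ldots,pm\}$ be the sum of the
dimensions of the $p$ spans.

If $\sigma\subset\tau$ and $\ell(\sigma)=\ell(\tau)$, then either $\sigma=\tau$,
or both subcubes have dimension at most $pm$ and $W(\sigma)=W(\tau)$. In both
cases $s(\sigma)=s(\tau)$. Hence $(\ell,s)$ is an equivariant simplicial map from
the barycentric subdivision of $\Z_p^{*N}$ to $\Z_p^{*(N-1)}$. The latter complex
is free and has dimension $N-2$, contradicting Dold's theorem.
\end{proof}

For $N>2m$, let $H(N,m)$ be the graph on $\Z_2^N$ in which two vertices are
adjacent if they agree in at most $2m$ coordinates. The next statement is a
minrank bound of the kind proved in \cite{Hav,AM}.

\begin{cor}\label{cor:minrank}
No complex matrix $(M_{xy})_{x,y\in\Z_2^N}$ of rank at most $m$ has unit diagonal
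and vanishes at all adjacent pairs of $H(N,m)$. In particular,
$\chi(H(N,m))>m$.
\end{cor}

\begin{proof}
Given such a matrix, apply Lemma~\ref{lem:dold} with $p=2$ to its columns $u(y)$,
and take $x\in\sigma$. Every point of $\sigma+\one$ is adjacent to $x$. So the
$x$-th coordinate vanishes on the span of $u(\sigma+\one)$. But this span contains
$u(x)$, whose $x$-th coordinate is $1$. For the last claim, a proper
$m$-colouring $c$ would give such a matrix, with $M_{xy}=1$ if $c(x)=c(y)$ and
$M_{xy}=0$ otherwise.
\end{proof}

A \emph{signing} of a torus is a pair $B=(B_+,B_-)$ of disjoint compact subsets,
not both empty. Its \emph{mass} is the Haar measure of $B_+\cup B_-$. The set
\[
U(B)=\{z:\ B_+\cap(B_++z)=B_-\cap(B_-+z)=\varnothing\}
\]
is open and symmetric, and it does not contain $0$. A graph \emph{maps into} a
symmetric subset $U$ of an abelian group if its vertices $a$ can be assigned
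group elements $z_a$ with $z_a-z_b\in U$ for every edge $ab$.

The following lemma contains the two ingredients of K\v r\'\i\v z's construction
\cite{Kriz,Gri}.

\begin{Lemma}\label{lem:kriz}
\textup{(1)} Given $m$ and $\varepsilon>0$, there are $N>2m$ and a signing $B$ of
$\T^N$, of mass greater than $1-\varepsilon$, such that $H(N,m)$ maps into
$U(B)$.

\textup{(2)} Given signings $B$ and $B'$ of two tori, the product torus has a
signing $B''$ whose mass is the product of their masses, and for which $U(B'')$
contains $U(B)\times\{0\}$ and $\{0\}\times U(B')$.
\end{Lemma}

\begin{proof}
(1) Let $f(y)=\sum_{k=1}^N\cos2\pi y_k$ and $B_\pm=\{\pm f\ge2m+1\}$. By the
central limit theorem the mass tends to $1$ as $N\to\infty$. Send $x\in\Z_2^N$ to
$x/2\in\T^N$. The difference $z$ along an edge lies in $\{0,1/2\}^N$ and has at
most $2m$ zero coordinates. So $|f(y)+f(y+z)|\le4m$ for all $y$, which gives
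$z\in U(B)$.

(2) Take $B''_\pm=(B_+\times B'_\pm)\cup(B_-\times B'_\mp)$. If $(y,y')$ and
$(y+z,y')$ lie in the same one of these two sets, then $y$ and $y+z$ lie in the
same one of $B_+$ and $B_-$. The other factor is treated in the same way.
\end{proof}

By a \emph{generator} of a compact abelian group we mean an element whose
multiples are dense.

\begin{Lemma}\label{lem:place}
Let $g$ be a generator of a compact abelian group, and let a finite graph $G$ map
into an open symmetric set $U$. For all large $L$ the following holds. Whenever
each vertex $a$ is given an interval $I_a$ of $L$ consecutive integers, there are
$n_a\in I_a$ with $(n_a-n_b)g\in U$ for every edge $ab$.
\end{Lemma}

\begin{proof}
Choose neighbourhoods $O_a$ of the points $z_a$ with $O_a-O_b\subset U$ for every
edge. Translation by $g$ is minimal, so each set $\{n:ng\in O_a\}$ has bounded
gaps.
\end{proof}

\subsection{Bilinear recurrence without measurable recurrence}

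\begin{prop}\label{prop:BM}
There is a set satisfying \textup{(B)} but not \textup{(M)}.
\end{prop}

\begin{proof}
We construct tori $X_k$ with generators $g_k$ and signings $B^k$ of mass greater
than $1/2$. Along with them we construct graphs $H_k=H(N_k,k)$ and increasing
finite sets $F_k\subset\N$, such that
\[
F_kg_k\subset U(B^k),\qquad H_1,\ldots,H_k\text{ map into }U(B^k).
\]
We start with the trivial torus $X_0$, the signing $(X_0,\varnothing)$ and
$F_0=\varnothing$.

At step $k$, Lemma~\ref{lem:kriz} gives $N_k$ and a signing $B^k$ of
$X_k=X_{k-1}\times\T^{N_k}$. It has mass greater than $1/2$, the graphs
$H_1,\ldots,H_k$ map into $U(B^k)$, and $U(B^{k-1})\times\{0\}\subset U(B^k)$. By
Kronecker's theorem there is a generator $g_k=(g_{k-1},\theta)$ with $\theta$ so
close to $0$ that $F_{k-1}g_k\subset U(B^k)$.

For each $m\le k$, number the vertices of $H_m$ as $1,\ldots,q_m$.
Lemma~\ref{lem:place} gives $L=L_{k,m}\ge k$ and integers
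\begin{equation}\label{eq:positions}
n_a\in[2aL,(2a+1)L),\qquad 1\le a\le q_m,
\end{equation}
with $(n_a-n_b)g_k\in U(B^k)$ for every edge $ab$. We obtain $F_k$ by adding to
$F_{k-1}$ the numbers $|n_a-n_b|$, for all edges of all these graphs. Let
$R=\bigcup_kF_k$.

\emph{The set $R$ does not satisfy} (M). Let $Y_k$ be one of $B^k_\pm$ of measure
greater than $1/4$. For a Haar-random $y\in X_k$, the indicators of the events
$y+ng_k\in Y_k$ form a stationary process. It never takes the value $1$ at both
ends of an $F_k$-pair. Let $\mu$ be a weak limit point of these laws on
$\{0,1\}^\Z$. The cylinder $Y=\{\omega_0=1\}$ has $\mu(Y)\ge1/4$, and
$\mu(Y\cap T^{-r}Y)=0$ for all $r\in R$.

\emph{The set $R$ satisfies} (B). Suppose not. By Lemmas~\ref{lem:realize} and
\ref{lem:extract}, some dual process, of dimension $D$ say, satisfies
\eqref{eq:decay}. Fix a typical realization and put $m=D^2$. By
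Corollary~\ref{cor:minrank} and the Nullstellensatz, there are polynomials
$Q_{ab}$ such that
\begin{equation}\label{eq:null}
\sum_{(a,b)\text{ adjacent in }H_m}Q_{ab}(M)\,M_{ab}=1
\end{equation}
for every $q_m\times q_m$ matrix $M$ of rank at most $m$ with unit diagonal.

For $k\ge m$, take the integers \eqref{eq:positions} and put
\[
M_{ab}=(\xi_{n_a}v_{n_b})(\xi_{n_b}v_{n_a}).
\]
This matrix has unit diagonal. It is the entrywise product of two matrices of
rank at most $D$, so its rank is at most $m$. Now let $k\to\infty$, so that
$L\to\infty$ while the graph stays fixed. The $n_a$ are $O(L)$ and are at least
$L$ apart. Hence all entries of $M$ are bounded by $e^{o(L)}$, and by
\eqref{eq:decay} those at adjacent pairs are bounded by $e^{-\eta L+o(L)}$. The
left side of \eqref{eq:null} then tends to $0$, a contradiction.
\end{proof}

\subsection{Covering recurrence without bilinear recurrence}

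Let $\Delta(x,y,z)=y^2-4xz$ be the discriminant form on $\R^3$. Put
$h(\phi)=\log(1+\|\phi\|)$ for $\phi\in\R^3$; this function is subadditive. A
\emph{labelling} is a sequence $\lambda_n=(c_n,\phi_n)$, $n\in\Z$, in the group
$\Z_{10}\times\R^3$. A pair $(i,j)$ is \emph{live} if
\[
c_i=c_j\quad\text{and}\quad\Delta(\phi_j-\phi_i)\ne1 .
\]
This condition depends only on $\lambda_j-\lambda_i$. An integer is
\emph{$F$-free} if no live $F$-pair covers it. A labelling is \emph{good} for a
finite set $F\subset\N$ if the $F$-free integers have lower density greater than
$1/2$ and $h(\phi_n)$ has upper mean less than $1$.

A colouring by $0,1,2$ will be regarded as a labelling with $\phi\equiv0$. Its
live $F$-pairs are then its matches. We put $\max\varnothing=0$.

\begin{Lemma}\label{lem:limit}
\textup{(1)} If a labelling is good for $F$, then so is the $P$-periodic
extension of its restriction to $[0,P)$, for all large $P$.

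\textup{(2)} Let $R$ be the union of finite sets $F_1\subset F_2\subset\cdots$,
each of which has a good labelling. Then there is a stationary labelling with
$\E\,h(\phi_0)\le1$ for which $0$ is $R$-free with probability at least $1/2$. If
the given labellings are colourings by $0,1,2$, then so is this one.
\end{Lemma}

\begin{proof}
(1) Passing to the periodic extension affects the freeness of at most $2\max F$
integers in $[0,P)$.

(2) By (1) we may take the labellings to be periodic. Translating each by a
uniformly random amount makes it stationary, with $\E\,h(\phi_0)<1$. This bound
makes the laws tight, and it passes to a weak limit point in the form
$\E\,h(\phi_0)\le1$. The event that $0$ is $F_k$-free is closed, and it has
probability greater than $1/2$ under all laws from the $k$-th on. So it has
probability at least $1/2$ in the limit. Now let $k\to\infty$.
\end{proof}

The next lemma uses the fact that the graph on $\mathbb Q^3$ defined by
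$\Delta(\phi-\phi')=1$ has infinite chromatic number. This follows from a theorem
of J.~Davies~\cite[Theorem~3]{Dav}, and we include a direct argument. The
colouring argument for a product of graphs is the usual one with exponential
graphs; see~\cite{ES}.

\begin{Lemma}\label{lem:block}
Given $M\in\N$ and $\varepsilon>0$, there are a set $E\subset\N$, a labelling
$\lambda^*=(c^*,\phi^*)$, a finite graph $G$ with $\chi(G)>M$, and an integer $L$
such that:
\begin{description}
\item[(1)] no $E$-pair is live;
\item[(2)] the mean of $h(\phi^*_n)$ exists and is less than $\varepsilon$;
\item[(3)] whenever each vertex $a$ of $G$ is given an interval $I_a$ of $L$
consecutive integers, there are $n_a\in I_a$ with $|n_a-n_b|\in E$ for every edge
$ab$.
\end{description}
\end{Lemma}

\begin{proof}
Identify $(x,y,z)$ with the polynomial $xt^2+yt+z$. For integers
$1\le a<b\le n$ put
\[
u_{ab}(t)=\frac{(t-a)(t-b)}{2(b-a)} .
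\]
For $a<b<c$, the polynomial $u_{ab}-u_{bc}$ vanishes at $b$ and has derivative
$1$ there. So its discriminant is $1$. Let $J$ be the graph on the pairs $(a,b)$
that joins $(a,b)$ to $(b,c)$. By Ramsey's theorem for triangles, we can fix $n$
with $\chi(J)>M$. Let $Y\subset\{\Delta=1\}$ be the finite set of all vectors
$\pm(u_{ab}-u_{bc})$.

Choose $Q\in\N$ with $QY\subset\Z^3$. Choose distinct primes $p_1,p_2,p_3$, each
more than twice as large as the absolute value of every coordinate occurring in
$QY$. The group $\Gamma=\Z_{p_1}\times\Z_{p_2}\times\Z_{p_3}$ is cyclic; let
$\bar Y$ be the image of $QY$ in it. For $\gamma\in\Gamma$, let $\tilde\gamma$ be
its integer representative in $\prod_s[0,p_s)$. Let
$\operatorname{oct}(\gamma)\in\{0,\ldots,7\}$ be the number with binary digits
$\lfloor2\tilde\gamma_s/p_s\rfloor$. We claim that
\begin{equation}\label{eq:octant}
\gamma-\gamma'\in\bar Y\text{ and }
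\operatorname{oct}(\gamma)=\operatorname{oct}(\gamma')
\quad\Longrightarrow\quad
\Delta\bigl((\tilde\gamma-\tilde\gamma')/Q\bigr)=1 .
\end{equation}
Indeed, $\tilde\gamma-\tilde\gamma'$ is then congruent to an element of $QY$. The
$s$-th coordinates of both vectors have absolute value less than $p_s/2$, so the
vectors are equal.

Put $m=M^{|J|}$, where $|J|$ is the number of vertices of $J$. Take $N$ and a
signing $B$ from Lemma~\ref{lem:kriz}(1). Label the point
$(\gamma,y)\in\Gamma\times\T^N$ by
\[
(8,0)\ \text{ if }y\in B_+,\qquad (9,0)\ \text{ if }y\in B_-,\qquad
(\operatorname{oct}(\gamma),\tilde\gamma/Q)\ \text{ otherwise}.
\]
The group $\Gamma$ was fixed before $B$. So by taking the mass of $B$ close to
$1$, we can make the Haar integral of $h$ of the second component less than
$\varepsilon$. Let $U=\bar Y\times U(B)$. By \eqref{eq:octant} and the definition
of $U(B)$, the labels of two points differing by an element of $U$ never form a
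live pair.

Take a generator $g$ of $\Gamma\times\T^N$, and let $E=\{r\in\N:rg\in U\}$. Let
$\lambda^*_t$ be the label of $x_0+tg$, where $x_0$ is typical for Birkhoff's
theorem. Then (1) and (2) hold.

Let $G=J\times H(N,m)$, in which $(a,x)$ and $(b,x')$ are adjacent when both $ab$
and $xx'$ are edges. This graph maps into $U$, and $0\notin U$. So
Lemma~\ref{lem:place} gives (3).

Finally, an $M$-colouring of $G$ assigns to each vertex $x$ of $H(N,m)$ one of the
$m$ colourings of $J$ by $M$ colours. By Corollary~\ref{cor:minrank}, two
adjacent vertices $x,x'$ receive the same colouring. That colouring has a
monochromatic edge $ab$. Then $(a,x)$ and $(b,x')$ are adjacent and have the same
colour. Hence $\chi(G)>M$.
\end{proof}

\begin{prop}\label{prop:CB}
There is a set satisfying \textup{(C)} but not \textup{(B)}.
\end{prop}

\begin{proof}
We construct increasing finite sets $F_k$, each with a good labelling. We start
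with $F_0=\varnothing$ and the zero labelling.

At step $k$, Lemma~\ref{lem:limit}(1) gives a periodic labelling $\lambda$ that is
good for $F_{k-1}$. Let $P$ be a large multiple of its period. Apply
Lemma~\ref{lem:block} with $M=k$ and a small $\varepsilon$, and number the
vertices of $G$ as $1,\ldots,q$. Put
\[
\lambda'_n=\lambda_n+\lambda^*_{\lfloor n/P\rfloor},\qquad
T_k=k(qPL+1),\qquad F_k=F_{k-1}\cup\bigl(PE\cap[1,T_k]\bigr).
\]
No pair with length in $PE$ is live for $\lambda'$, because $\lambda$ is
$P$-periodic and no $E$-pair is live for $\lambda^*$. A pair contained in one
block $[sP,(s+1)P)$ is live for $\lambda'$ exactly when it is live for $\lambda$.
So the lower density of the free integers drops by at most $2\max F_{k-1}/P$. The
upper mean of $h$ rises by at most $\varepsilon$. For large $P$ and small
$\varepsilon$, the labelling $\lambda'$ is therefore good for $F_k$. Let
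$R=\bigcup_kF_k$.

\emph{The set $R$ satisfies} (C). Suppose that, for some colouring with $M$
colours, the set $Z$ of integers covered by no match has positive upper density.
Choose $k\ge M$ such that this density exceeds $1/k$, and use the data of step
$k$. Some interval of $T_k$ consecutive integers contains at least $qPL+1$ points
of $Z$. Among them choose $z_0<\cdots<z_q$ with $z_a-z_{a-1}\ge PL$.

Each interval $(z_{a-1},z_a]$ contains $L$ consecutive multiples of $P$. By
Lemma~\ref{lem:block}(3), there are $n_a\in(z_{a-1},z_a]$ such that
$|n_a-n_b|\in PE\cap[1,T_k]\subset R$ for every edge $ab$. Since $\chi(G)>M$,
some such pair $(n_a,n_b)$ with $a<b$ is a match. It covers $z_a$, a
contradiction. This also shows that $R$ is infinite, since for a finite set
$R$ the colouring by residues modulo $1+\max R$ has no match.

\emph{The set $R$ does not satisfy} (B). Take the stationary labelling of
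Lemma~\ref{lem:limit}(2). Since $\E\,h(\phi_0)<\infty$, the Borel--Cantelli lemma
gives $h(\phi_n)=o(|n|)$ almost surely. Expanding the quadratic form, we can
write
\[
1_{\{c=c'\}}\bigl(1-\Delta(\phi'-\phi)\bigr)=\xi(c,\phi)\,v(c',\phi'),
\]
where $\xi$ is a row and $v$ is a column, each with $50$ entries that are
polynomials of degree at most $2$ in the $\R^3$-variable. Then
$(v(\lambda_i),\xi(\lambda_i))$ is a dual process. With probability at least
$1/2$, all the products $\xi_iv_j$ in \eqref{eq:B} vanish.
\end{proof}

\subsection{Topological recurrence without covering recurrence}

For $F\subset\N$, let $\chi(F)$ be the chromatic number of the graph on $\Z$
whose edges are the $F$-pairs. By compactness, it is the supremum of the
chromatic numbers of the finite subgraphs. We shall raise $\chi(F)$ by adding
lengths that create no matches at all in a suitable three-colouring.

\begin{Lemma}\label{lem:step}
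Suppose that a finite set $F\subset\N$ has a good colouring by $0,1,2$. Then so
does some finite set $F'\supset F$ with $\chi(F')>\chi(F)$.
\end{Lemma}

\begin{proof}
Let $M=\chi(F)$. Choose $L\ge\max F$ such that the $F$-pairs inside $[0,L]$
already form a graph of chromatic number $M$. By Lemma~\ref{lem:limit}(1), we may
assume that the good colouring has an odd prime period $p$. Write it as
$c\colon\Z_p\to\{0,1,2\}$. The set $Z\subset\Z_p$ of $F$-free residues has
$|Z|>p/2$. Put $K=pM$ and $e(t)=e^{2\pi\mathrm it}$.

\emph{Step 1: a colouring of a torus.}
For $a\in\Z_p$, let $\Sigma_a\subset\C$ be the open sector
$2\pi a/p<\arg z<2\pi(a+1)/p$. Let $\partial(z)$ be the distance from $z$ to the
union of the boundary rays. Choose $\delta>0$ so small that the open set
\[
\Omega=\Bigl\{z\in\bigcup_{a\in Z}\Sigma_a:\ \partial(z)>2\delta\Bigr\}
\]
has standard complex Gaussian measure greater than $1/2$. Define
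\[
\Psi(z)=c(a)\min\{1,\partial(z)/\delta\}\quad(z\in\overline{\Sigma_a}),\qquad
f(y)=\frac1{\sqrt N}\sum_{k=1}^Ne(y_k)\quad(y\in\T^N).
\]
The function $\Psi$ vanishes on the rays and is $(2/\delta)$-Lipschitz. Using the
central limit theorem, choose $N>K$ so large that $f^{-1}(\Omega)$ has measure
greater than $1/2$ and
\begin{equation}\label{eq:N}
\frac{2(2K+1)}{\delta\sqrt N}\le\frac14 .
\end{equation}
Then choose $\tau>0$ so small that the open set
\[
O=f^{-1}(\Omega)\times\{s\in\T:\operatorname{dist}(3s,\Z)>\tau\}
\]
also has measure greater than $1/2$. Colour $\T^N\times\T$ by
\[
\gamma(y,s)=\bigl\lfloor3s+\Psi(f(y))\bigr\rfloor\bmod3,
\]
and let
\[
U=\Bigl\{(y,s):\ \sum_{k=1}^N|e(y_k)-1|<2K+1,\quad
s\in\bigl(\tfrac5{12},\tfrac7{12}\bigr)\Bigr\}.
\]
This set is open and symmetric, and it does not contain $0$. Translation by an
element of $U$ changes $\Psi\circ f$ by at most $1/4$, by \eqref{eq:N}. Modulo
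$3$, it changes $3s$ by a number in $(5/4,7/4)$. The total change lies in $(1,2)$
modulo $3$. Hence
\begin{equation}\label{eq:proper}
\gamma(x+u)\ne\gamma(x)\qquad\text{for all }x\in\T^{N+1}\text{ and }u\in U.
\end{equation}

\emph{Step 2: the new colouring of $\Z$.}
Let $g$ be a generator of $\T^{N+1}$ very close to $(\one/p,0)$. We have
$f(y+t\one/p)=e(t/p)f(y)$ for $t\in\Z$, and this rotation carries $\Sigma_a$ to
$\Sigma_{a+t}$. If $g$ is close enough, then replacing $t(\one/p,0)$ by $tg$, for
$|t|\le L$, moves $f$ by less than $\delta$ and $3s$ by less than $\tau$.
Consequently, for every $x=(y,s)\in O$ with $f(y)\in\Sigma_a$,
\begin{equation}\label{eq:window}
\gamma(x+tg)\equiv\lfloor3s\rfloor+c(a+t)\pmod 3\qquad(|t|\le L).
\end{equation}

Put $c'(n)=\gamma(ng)$ and $E=\{r\in\N:rg\in U\}$. By \eqref{eq:proper}, no
$E$-pair is monochromatic for $c'$. If $ng\in O$, then \eqref{eq:window} holds at
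$x=ng$ with $a\in Z$, so no monochromatic $F$-pair covers $n$. By
equidistribution, such $n$ have lower density greater than $1/2$. Thus $c'$ is
good for every finite subset of $F\cup E$.

\emph{Step 3: the chromatic number increases.}
For each $x\in\Z_p^N$, choose integers $n_x$ and $n'_x$ with $n_xg$ close to
$(x/p,0)$ and $n'_xg$ close to $(x/p,1/2)$. The open set $U$ contains
$(z/p,1/2)$ whenever $z\in\Z_p^N$ has at most $K$ nonzero coordinates. So if $g$
was chosen close enough to $(\one/p,0)$, and the present approximations are good
enough, then
\begin{equation}\label{eq:edges}
|n'_x+t-n_y|\in E
\end{equation}
whenever $0\le t\le L$ and $x+t\one$ differs from $y$ in at most $K$ coordinates.

Suppose that $\kappa$ is an $M$-colouring of $\Z$ with no monochromatic
$(F\cup E)$-pair. Apply Lemma~\ref{lem:dold} to $u(x)=e_{\kappa(n_x)}\in\C^M$. It
gives a subcube $\sigma$ of dimension at most $K$ such that the set of colours
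$\{\kappa(n_y):y\in\sigma+t\one\}$ does not depend on $t$.

Fix $x\in\sigma$. For each integer $t\in[0,L]$ there is $y\in\sigma+t\one$ with
$\kappa(n_y)=\kappa(n_x)$. Then \eqref{eq:edges} gives
$\kappa(n'_x+t)\ne\kappa(n_x)$. So $\kappa$ uses at most $M-1$ colours on the
interval $n'_x+[0,L]$, contrary to the choice of $L$.

Hence $\chi(F\cup E)>M$. By compactness, some finite set $F'$ with
$F\subset F'\subset F\cup E$ has $\chi(F')>M$.
\end{proof}

\subsection{Proof of Theorem B}

\begin{proof}[\textbf{Proof of Theorem B}]
Assume (M). Then $R\setminus[1,N]$ also satisfies (M), as one sees by taking a
product with the rotation on $\Z_{N+1}$. So for any measurable set in a
probability-preserving system, the points of that set which never return to it at
a time in $R\setminus[1,N]$ form a null set. Given a dual process, apply this to
the events $\{v_0\in O\}$, with $O$ running through a countable base of $\R^D$.
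It follows that, almost surely, $v_r\to v_0$ along some sequence $r\to\infty$ in
$R$. Along this sequence $\xi_0v_r\to1$, which proves (B).

The implication $\mathrm{(B)}\Rightarrow\mathrm{(C)}$ follows from parts (a) and
(b) of Theorem~A, and $\mathrm{(C)}\Rightarrow\mathrm{(T)}$ is immediate.
Propositions~\ref{prop:BM} and \ref{prop:CB} show that the first two implications
cannot be reversed.

For the third, iterate Lemma~\ref{lem:step}, starting with $F=\varnothing$. The
union $R$ of the resulting sets has $\chi(R)=\infty$, so it satisfies (T). By
Lemma~\ref{lem:limit}(2) and Birkhoff's theorem, there is a three-colouring of
$\Z$ in which the integers covered by no match have density at least $1/2$. So
$R$ does not satisfy (C). For this colouring, the system \eqref{eq:units}
consists of $3\times3$ matrices with entries in $\{0,1,2\}$. It has
$\hat\rho\ge\sqrt2$ and $\rho_r\le1$ for all $r\in R$.
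\end{proof}

\section{Concluding remarks and open questions}\label{sec4}

Without constraints, divisibility alone decides which sets of lengths determine
the joint spectral radius. With constraints, Theorems~A and B show that the
answer is a recurrence property, and that it is different for each of the three
classes of systems considered. Two restricted versions of the problem remain
open.

The counterexamples in parts (b) and (c) of Theorem~A use finitely many matrices,
whereas Lemma~\ref{lem:realize} may produce an infinite compact set of matrices.
So for systems over finite alphabets we know only that (B) is sufficient and that
(C) is necessary.

\begin{que}
Is there a set of covering recurrence along which the formula fails for a system
with $\mathcal I$ finite?
\end{que}

In dimension $1$ the formula holds along every infinite set. In dimension $3$ it
can fail along a set of topological recurrence.

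\begin{que}
Does the formula hold along every set of topological recurrence for all systems
of $2\times2$ matrices?
\end{que}

\begin{thebibliography}{99}

\bibitem{AM} M.~Alishahi, F.~Meunier, Topological bounds for graph
representations over any field, arXiv:1909.06823.

\bibitem{AB} A.~Avila, J.~Bochi, A formula with some applications to the theory
of Lyapunov exponents, Israel J. Math. 131 (2002) 125--137.

\bibitem{BW} M.A.~Berger, Y.~Wang, Bounded semigroups of matrices, Linear Algebra
Appl. 166 (1992) 21--27.

\bibitem{Dai} X.~Dai, A Gel'fand-type spectral radius formula and stability of
linear constrained switching systems, arXiv:1107.0124.

\bibitem{Dav} J.~Davies, Chromatic number of spacetime, arXiv:2308.16885.

\bibitem{ES} M.~El-Zahar, N.~Sauer, The chromatic number of the product of two
4-chromatic graphs is 4, Combinatorica 5 (1985) 121--126.

\bibitem{FLQ} G.~Froyland, S.~Lloyd, A.~Quas, Coherent structures and isolated
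spectrum for Perron--Frobenius cocycles, Ergodic Theory Dynam. Systems 30 (2010)
729--756.

\bibitem{Fur} H.~Furstenberg, Recurrence in Ergodic Theory and Combinatorial
Number Theory, Princeton University Press, 1981.

\bibitem{Gri} J.T.~Griesmer, Separating topological recurrence from measurable
recurrence: exposition and extension of Kriz's example, arXiv:2108.01642.

\bibitem{Hav} I.~Haviv, Topological bounds on the dimension of orthogonal
representations of graphs, European J. Combin. 81 (2019) 84--97.

\bibitem{Koz} V.~Kozyakin, The Berger--Wang formula for the Markovian joint
spectral radius, Linear Algebra Appl. 448 (2014) 315--328.

\bibitem{Kriz} I.~K\v r\'\i\v z, Large independent sets in shift-invariant
graphs: solution of Bergelson's problem, Graphs Combin. 3 (1987) 145--158.

\bibitem{LWYZ} H.~Liu, Z.~Wu, N.~Yang, S.~Zhang, Chromatic thresholds for linear
equations and recurrence, arXiv:2603.05490.

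\bibitem{Mat} J.~Matou\v sek, Using the Borsuk--Ulam Theorem, Springer, 2003.

\bibitem{Mor} I.D.~Morris, The generalised Berger--Wang formula and the spectral
radius of linear cocycles, J. Funct. Anal. 262 (2012) 811--824.

\bibitem{OR} E.~Oreg\'on-Reyes, A new inequality about matrix products and a
Berger--Wang formula, arXiv:1710.00639.

\bibitem{Sar} A.~S\'ark\"ozy, On difference sets of sequences of integers, I and
III, Acta Math. Acad. Sci. Hungar. 31 (1978) 125--149 and 355--386.

\bibitem{XA} X.~Xu, B.~A\c c\i kme\c se, Approximation of the constrained joint
spectral radius via algebraic lifting, arXiv:1807.03965.

\end{thebibliography}
\end{document}
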